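# Subdifferentials of the Difference of Two Convex Functions in General Position

Claude

*Autonomous unpublished manuscript*

It is proved that the set of first-order jets of a difference of two finite convex functions on $\mathbb R^m$, with all Clarke subgradients included, is rectifiable in the Heisenberg metric. This second-order property is applied to closed groups of affine maps of $\mathbb R^n$ containing all translations. The Clarke and Michel–Penot subdifferentials of $f_1-f_2\circ T$ coincide at every point, for all finite convex $f_1,f_2$ and almost every $T$ in the group, if and only if every orbit of the group on directions of hyperplanes has codimension at most two. An example shows that the conclusion fails in infinite-dimensional Hilbert space.

*Keywords:* Difference of convex functions, Clarke subdifferential, Michel–Penot subdifferential, rectifiability, Heisenberg group, Morse–Sard theorem

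*2020 Mathematics Subject Classification:* Primary 49J52, 26B25; Secondary 28A75, 58K05

## 1. Introduction

Necessary conditions in nonsmooth problems are usually written with the Clarke subdifferential [3]. For a difference $f_1-f_2$ of convex functions, what can be computed from $\partial f_1(x)$ and $\partial f_2(x)$ is the smaller subdifferential of Michel and Penot [10]. Polovinkin [14] proved that the two coincide where $f_1$ and $f_2$ are semiregular. However, one curved kink can destroy semiregularity, as G. M. Ivanov's example shows [14, Example 6.3]. Coincidence at almost every point is trivial and of little use, since extrema tend to lie on kinks. In this paper we impose no regularity on the convex functions and ask whether coincidence at *every* point is typical for their relative position.

We answer this question for all closed groups of affine maps of $\mathbb R^n$ that contain the translations (Theorem 5.4). The answer is positive exactly when all orbits of the group on directions of hyperplanes have codimension at most two. In that case the subdifferentials are typically just the algebraic difference of the two convex subdifferentials.

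The proof rests on a structure theorem for an arbitrary difference of convex functions on $\mathbb R^m$ (Theorem 4.4). Consider all triples consisting of a point, a subgradient and the value. Up to a negligible set, they split into countably many Lipschitz families with $m$ parameters, each satisfying the Taylor estimate of a $C^{1,1}$ function. Negligibility is measured in the space of triples, in a metric that detects second-order errors. Thus, unlike Alexandrov's theorem, the result also describes the kinks and the Cantor part of the Hessian. It yields a parametric Morse–Sard theorem as well (Theorem 5.3).

Note that the closest earlier result is due to Fu, Pokorný and Rataj [7]. Developing [5, 12, 13], they showed that the tangent elements of such a function have locally finite $m$-dimensional Euclidean Minkowski content. They deduced general position results for groups transitive on directions; for convex bodies see Schneider [15]. The case of rigid motions in Theorem 5.4 can also be obtained by their method. Translations in dimension at most three can be treated with the planar Morse–Sard theorem of [11]. In the critical codimension two, counting estimates show only that the exceptional set has bounded measure, and rectifiability is what shows that this measure is zero.

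Note also that Section 3 is a version of the cap covering of Ewald, Larman and Rogers [5]. The control of minors of the Hessian goes back to [13], and the description of kinks by partial conjugates to Zajíček [17]. The main new step is Lemma 4.3.

## 2. Subdifferentials and jets

All convex functions below are finite and continuous on the whole space. We denote by $B$ the closed unit ball, by $|E|$ the Lebesgue measure and by $\mathcal H^m$ the Hausdorff measure. As in [14], the index $M\in\{C,MP,AL\}$ refers to the Clarke, Michel–Penot and asymptotic lower epiderivatives $D_M^+f(x)$. They are the support functions of the subdifferentials $\partial_M^+f(x)$. In particular,
$$D_C^+f(x)(u)\doteq\limsup_{\lambda\downarrow0,\ x'\to x}\lambda^{-1}(f(x'+\lambda u)-f(x')).$$

**Proposition 2.1** ([14, Proposition 3.4, Lemma 4.1 and the proof of Theorem 4.2]). *Let $f=f_1-f_2$, where $f_1,f_2$ are convex functions on a Banach space. Then*
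$$\begin{aligned}D^+_{AL}f(x)(u)=D^+_{MP}f(x)(u)&=\sup_w\,(f'(x,u+w)-f'(x,w))\\&\le D^+_Cf(x)(u)\le f_1'(x,u)+f_2'(x,-u).\end{aligned}\tag{1}$$

For a convex function $f$ on $\mathbb R^n$ let $N_f(x)$ be the linear span of $\partial f(x)-\partial f(x)$. Each of its vectors is a multiple of a difference of two subgradients.

**Definition 2.2.** Convex functions $f_1,f_2$ on $\mathbb R^n$ are *in general position* if $N_{f_1}(x)\cap N_{f_2}(x)=\{0\}$ for all $x$.

Conditions of this kind are familiar in quasidifferential calculus [4].

**Lemma 2.3.** *If $f_1,f_2$ are in general position, then $\partial_M^+(f_1-f_2)(x)=\partial f_1(x)-\partial f_2(x)$ for all $x$ and all $M\in\{C,MP,AL\}$.*

**Proof.** Any $u$ can be written as $u_1+u_2$ with $u_i\perp N_{f_i}(x)$, and $f_i'(x,\cdot)$ is affine along $u_i$. For $w=-u_1$ the expression under the supremum in (1) equals $f_1'(x,u)+f_2'(x,-u)$. □

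A *jet over* $y$ is a point $j=(y,w,t)$ of $J^m\doteq\mathbb R^m\times\mathbb R^m\times\mathbb R$. It defines the affine function $\ell_j(x)\doteq t+\langle w,x-y\rangle$. We write $j^1u(y)\doteq(y,\nabla u(y),u(y))$.

The *Heisenberg distance* $d(j,j')$ is the infimum of the lengths of the $(y,w)$-projections of curves that join $j$ to $j'$ and satisfy $dt=\langle w,dy\rangle$. Closed bounded sets in $(J^m,d)$ are compact. It is standard that, up to constant factors,
$$d(j,j')\asymp|y-y'|+|w-w'|+|\ell_j(y')-t'|^{1/2}.\tag{2}$$
All metric notions in $J^m$ refer to $d$.

We shall use two maps that preserve the form $dt-\langle w,dy\rangle$. For a symmetric matrix $Q$, the *shear*
$$(y,w,t)\mapsto(y,\ w+Qy,\ t+\tfrac12\langle Qy,y\rangle)$$
is bi-Lipschitz. For a splitting $y=(y',y'')$, the *partial Legendre map*
$$(y,w,t)\mapsto\big((y',w''),\ (w',-y''),\ t-\langle w'',y''\rangle\big)$$
is an isometry.

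**Definition 2.4.** A metric space is *$m$-rectifiable* if, up to an $\mathcal H^m$-null set, it is a countable union of Lipschitz images of subsets of $\mathbb R^m$.

The next statement is a special case of the compactness and closure theorems of Ambrosio and Kirchheim [1, Theorems 5.2 and 8.5]. They are applied to the integral currents in $(J^m,d)$ given by the maps $j^1u_\nu$, whose masses are bounded by a constant times the areas of the gradient graphs.

**Proposition 2.5.** *Let $u_\nu$ be smooth functions on a closed ball in $\mathbb R^m$, bounded in $C^1$. Suppose that the graphs of $\nabla u_\nu$ and their boundaries have uniformly bounded areas. Then there are a subsequence and an $m$-rectifiable Borel set $\mathcal R\subset J^m$ with the following property. For every symmetric $Q$, the images of the measures $\det(D^2u_\nu+Q)\,dy$ under $j^1u_\nu$ converge weakly to a measure concentrated on $\mathcal R$.*

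## 3. Coverings by approximate subdifferentials

Fix convex functions $g_1,g_2$ on $\mathbb R^m$, put $g\doteq g_1-g_2$, and define
$$\Gamma=\Gamma(g_1,g_2)\doteq\{(y,p-q,g(y))\mid p\in\partial g_1(y),\ q\in\partial g_2(y)\}.$$
By (1), this set contains the jets given by all Clarke subgradients. Let $\Gamma^Q$ be its image under the shear. A subscript $E$ denotes the part lying over $E\subset\mathbb R^m$. Put
$$F\doteq g_1+g_2+\tfrac12|\cdot|^2,\qquad \Delta(y,z)\doteq F(y)+F^*(z)-\langle y,z\rangle\ge0.$$
Let $\mu(E)\doteq|\partial F(E)|$ be the Monge–Ampère measure of $F$ (see [8]). For $h>0$ define
$$S_h(y)\doteq\{z\mid\Delta(y,z)\le h\},\qquad S_h(E)\doteq\bigcup_{y\in E}S_h(y),\qquad K_h(y)\doteq S_h(y)-S_h(y),$$
$$\|e\|_y\doteq h^{-1}\max_{V\in K_h(y)}\langle V,e\rangle,\qquad U_h(y,\rho)\doteq\{x\mid\|x-y\|_y<\rho\}.$$
Since $\nabla F^*$ is 1-Lipschitz, $K_h(y)\supset2\sqrt h\,B$, and so $|e|\le\sqrt h\,\|e\|_y$. By convexity, $K_{\lambda h}(y)\subset\lambda K_h(y)$ for $\lambda\ge1$. For compact $E$ we have $|S_h(E)|\to\mu(E)$ as $h\downarrow0$.

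**Lemma 3.1.** *If $\|x-y\|_y\le1/4$, then*
$$S_{h/2}(y)\subset S_h(x)\subset S_{2h}(y),\qquad \tfrac12K_h(y)\subset K_h(x)\subset2K_h(y),\tag{3}$$
$$\Delta(x,z)\le\tfrac32\max\{h,\Delta(y,z)\}\quad\forall z.\tag{4}$$

**Proof.** Take $z_0\in\partial F(y)$ and put $\psi\doteq\Delta(y,\cdot)$ and $l(z)\doteq\langle x-y,z-z_0\rangle$. The function $\psi$ is convex and $\psi(z_0)=0$, so $|l|\le\frac14\max\{h,\psi\}$. Moreover $\Delta(x,\cdot)=\psi-l+c$, where $c=\max(l-\psi)\in[0,h/4]$. All the assertions follow. □

**Lemma 3.2.** *For a compact set $E$ and $h>0$ there are finitely many points $y_i\in E$ such that the sets $U_h(y_i,1/8)$ cover $E$, the sets $U_h(y_i,1/4)$ have multiplicity at most $C$, and*
$$\sum_i|K_h(y_i)|\le C|S_h(E)|.$$
*Here $C$ depends only on $m$.*

**Proof.** Take a maximal family of points of $E$ for which the sets $U_i\doteq U_h(y_i,1/40)$ are disjoint. It is finite, since these sets contain balls of a fixed radius. By (3) and maximality, every $y\in E$ satisfies $\|y-y_i\|_{y_i}<5/40$ for some $i$. If $x\in U_h(y_i,1/4)$, then $U_i$ lies in $U_h(x,1)$ and contains a translate of $U_h(x,1/80)$. This bounds the multiplicity.

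Let $c_i$ be the centroid of $S_h(y_i)$ and put $K_i'\doteq K_h(y_i)/(2m+2)$. Then $c_i+2K_i'\subset S_h(y_i)$. It suffices to bound the multiplicity of the sets $c_i+K_i'$.

Let $z\in c_i+K_i'$ and $Y\doteq\{x\mid\Delta(x,z)\le2h\}$. By (4), $U_i\subset Y$. For $x\in Y$ and $V\in K_i'$,
$$\langle x-y_i,V\rangle=\Delta(x,z)+\Delta(y_i,z+V)-\Delta(x,z+V)-\Delta(y_i,z)\le3h.$$
Hence $|Y|\le C|U_i|$. As the $U_i$ are disjoint, at most $C$ indices $i$ are possible for a given $z$. □

**Lemma 3.3.** *Let $E$ be compact, and let $W=-W$ be a convex body with $W\subset3K_h(y)$ for all $y\in E$. Then $\Gamma^Q_E$ splits into at most $C|S_h(E)|/|W|$ Borel classes such that any two jets of one class satisfy*
$$|y-y'|\le\sqrt h,\qquad w-w'\in W,\qquad|\ell_j(y')-t'|\le Ch.\tag{5}$$
*Here $C$ depends only on $m$ and $Q$.*

**Proof.** Put $u\doteq g+\frac12\langle Q\cdot,\cdot\rangle$. Let a jet $j\in\Gamma^Q$ over $y$ be given by the subgradients $p,q$, and put $z\doteq p+q+y\in\partial F(y)$. The subgradient inequalities for $g_1,g_2$ give
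$$|u(x)-\ell_j(x)|\le(1+\|Q\|)\,\Delta(x,z)\quad\forall x.$$
Take the points $y_i$ of Lemma 3.2. If $y\in U_h(y_i,1/4)$, then (3) and (4) give $|u-\ell_j|\le Ch$ on this set. Therefore any two jets over it satisfy the first and third conditions in (5), and $w-w'\in CK_h(y_i)$. It remains to cover $CK_h(y_i)$ by $C'|K_h(y_i)|/|W|$ translates of $W/2$. □

**Corollary 3.4.** *For $0<r\le1$, each bounded part of $\Gamma$ is covered by $O(r^{-m})$ balls of radius $r$. Moreover, $\mathcal H^m(\Gamma_E)\le C\mu(E)$ for every Borel set $E$.*

**Proof.** For compact $E$ use (2) and Lemma 3.3 with $W=\sqrt h\,B$. The inequality extends to open sets by exhaustion and to Borel sets by outer regularity of $\mu$. □

## 4. The set of jets of a difference of two convex functions

Rectifiability is a local property. So in Lemmas 4.1–4.3 we assume that $g_i(y)=|y|^2-\mathrm{const}$ for large $|y|$. To achieve this, extend $g_i$ from a given ball to a Lipschitz convex function and take its maximum with such a paraboloid.

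Let $\Omega$ be the Borel set where both $g_1$ and $g_2$ are differentiable. Mollify $g_1,g_2$ and form the corresponding smooth functions $g_\nu,F_\nu$. Then $\det D^2F_\nu\,dy\to\mu$ weakly [8]. For $|s|\le1$, a symmetric matrix $Q$ and an affine function $\ell_0$, put
$$u\doteq g+\tfrac12\langle Q\cdot,\cdot\rangle+s(F-\ell_0),$$
and define $u_\nu$ in the same way from $g_\nu,F_\nu$. We write $\operatorname{cof}$ for the cofactor matrix.

**Lemma 4.1.** *There are polynomials $P_y(s,Q)$ and matrices $0\le\Lambda_y\le I$, Borel in $y$, such that along a subsequence, for all $s$ and $Q$,*
$$\det D^2u_\nu\,dy\to P_y(s,Q)\mu,\qquad\operatorname{cof}D^2u_\nu\,dy\to R_y(s,Q)\mu,\qquad\operatorname{cof}D^2F_\nu\,dy\to\Lambda_y\mu$$
*weakly, where $R_y\doteq\nabla_QP_y$. The coefficient of $s^m$ in $P_y$ is $1$, and $R_y(s,Q)$ vanishes on $\ker\Lambda_y$ for $\mu$-almost all $y$.*

*Let $\sigma,\Theta$ be weak limits, along a further subsequence, of the images of the first two measures under $j^1u_\nu$. Over $\Omega$ they are the images of $P_y\mu$ and $R_y\mu$ under $j^1u$. The projections of $|\sigma|$ and $|\Theta V|$ to the $y$-space do not exceed $C\mu$ and $C\langle\Lambda_yV,V\rangle^{1/2}\mu$ respectively, where $C=C(m,Q)$.*

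**Proof.** Put $X\doteq D^2u_\nu$ and $Y\doteq D^2F_\nu$. Then $Y\ge I$ and $-CY\le X\le CY$. Writing $X=Y^{1/2}X_0Y^{1/2}$ with $\|X_0\|\le C$, we obtain
$$|\det X|+|\det(I+iX)|\le C\det Y,\qquad|(\operatorname{cof}X)V|\le C(\det Y)^{1/2}\langle(\operatorname{cof}Y)V,V\rangle^{1/2}.\tag{6}$$
Hence the coefficients of the polynomial $(s,Q)\mapsto\det X$ are bounded by $C\det Y$. Along a subsequence they converge weakly to measures with bounded densities with respect to $\mu$. This defines $P_y$. The other two limits follow from $\operatorname{cof}X=\nabla_Q\det X$ and $0\le\operatorname{cof}Y\le(\det Y)I$.

For every $\varepsilon>0$, the last expression in (6) is at most $C(\varepsilon\det Y+\varepsilon^{-1}\langle(\operatorname{cof}Y)V,V\rangle)$. Pass to the limit and minimize the density over rational $\varepsilon$. This gives the bound for $|\Theta V|$, and with it the assertion about the kernel. The bound for $|\sigma|$ is immediate from (6).

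Finally, $\sigma$ and $\Theta$ are supported on the limits of the jets $j^1u_\nu(y_\nu)$. Over a point $y\in\Omega$ the only such limit is $j^1u(y)$. □

Let $\Omega_0$ be the set of $y\in\Omega$ such that $P_y(0,Q)=0$ for all $Q$. Put $\Omega_1\doteq\Omega\setminus\Omega_0$.

**Lemma 4.2.** *The set $\Gamma_{\Omega_1}$ is $m$-rectifiable.*

**Proof.** The area element of the graph of $\nabla g_\nu$ is $|\det(I+iD^2g_\nu)|\,dy$. By (6), Proposition 2.5 applies to $g_\nu$ on every sufficiently large ball. By Lemma 4.1, for $\mu$-almost every $y\in\Omega$ inside this ball, either $j^1g(y)\in\mathcal R$ or $P_y(0,Q)=0$ for all rational $Q$. By Corollary 3.4, the jets over the exceptional $\mu$-null set form an $\mathcal H^m$-null set. □

On $\Omega_0$ the limit current carries no mass. We show that the jets there are negligible. The idea is that a small perturbation $sF$ makes the Jacobian small and of constant sign. On a non-negligible set of jets this contradicts the isoperimetric inequality for the degree.

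**Lemma 4.3.** $\mathcal H^m(\Gamma_{\Omega_0})=0$.

**Proof.** Suppose the contrary. By Corollary 3.4, the measure $E\mapsto\mathcal H^m(\Gamma_E)$ has a density with respect to $\mu$. This density is bounded away from zero on a subset of $\Omega_0$ of positive $\mu$-measure. Also, the upper $m$-density of $\Gamma$ is finite $\mathcal H^m$-almost everywhere [6, 2.10.19].

For $y\in\Omega_0$ let $s^k$ be the lowest power of $s$ in $P_y(s,Q)$, so that $1\le k\le m$. Choose a rational $Q$ at which its coefficient is nonzero. Note that $R_y(s,Q)=O(s^k)$.

Since there are only countably many choices, we find a compact $E\subset\Omega_0$ with $\mu(E)>0$, fixed $k$ and $Q$, a sign $\epsilon$ and a number $L\ge1$ such that
$$\mu\{y\in E\mid d(\gamma(y),j)\le r\}\le Lr^m\quad\forall j\in J^m,\ r>0,\tag{7}$$
$$L^{-1}s^k\le\epsilon P_y(s,Q)\le Ls^k,\qquad|R_y(s,Q)V|\le Ls^k\langle\Lambda_yV,V\rangle^{1/2}.\tag{8}$$
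Here $\gamma(y)$ is the unique jet of $\Gamma^Q$ over $y$, and (8) holds for $y\in E$, $0<s<1/L$ and all $V$.

Below, the positive constants $C,c,\lambda_0,\lambda_1$ depend only on $m,Q,L$. Three small numbers $\delta,s,\theta\in(0,1)$ will be chosen, in this order.

*Step 1. Choice of a cell.* Apply Lemma 3.2 to $E$. For small $h$,
$$\sum_i|K_h(y_i)|\le C\mu(E),\qquad\sum_i\mu(U_h(y_i,1/4)\setminus E)\le\theta\mu(E).$$
The second inequality holds because the cells have bounded multiplicity and lie within $\sqrt h$ of the compact set $E$. Hence for one centre $y_0$ the sets
$$K\doteq K_h(y_0),\qquad U\doteq U_h(y_0,1/4),\qquad E'\doteq E\cap U_h(y_0,1/8)$$
satisfy $|K|+\theta^{-1}\mu(U\setminus E)\le C\mu(E')$. Put $z_0\doteq\nabla F(y_0)$. By (3), $S_h(\overline U)\subset z_0+2K$. Thus
$$c|K|\le\mu(E')\le\mu(U)\le C|K|,\qquad\mu(U\setminus E)\le C\theta|K|.\tag{9}$$

For $V\in K$, the map $y\mapsto\nabla F_\nu(y)+h^{-1}\langle V,y-y_0\rangle V$ is injective, and for large $\nu$ it sends $U$ into $z_0+4K$. Its Jacobian is at least $h^{-1}\langle(\operatorname{cof}D^2F_\nu)V,V\rangle$. Therefore
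$$\int_U\langle\Lambda_yV,V\rangle\,d\mu\le Ch|K|\quad\forall V\in K.\tag{10}$$

*Step 2. Choice of a boundary.* Put $\Sigma_\rho\doteq\partial U_h(y_0,\rho)$. We claim that for some $\rho\in(1/8,1/4)$
$$|S_{\delta h}(\Sigma_\rho)|\le C\sqrt\delta\,|K|.\tag{11}$$
Choose $V_1,\dots,V_m\in K$ with maximal determinant. Then $K\subset\Pi\doteq\sum_a[-1,1]V_a$ and $|\Pi|\le C|K|$. Put
$$\tau\doteq\sqrt\delta,\qquad\phi(z)\doteq\max_{x\in\overline U}\,(\langle z,x-y_0\rangle-F(x)).$$
If $x,x'\in\overline U$ and $z\in S_{\delta h}(x)\cap S_{\delta h}(x')$, then both points attain this maximum up to $\delta h$. Hence
$$\tau|\langle V_a,x-x'\rangle|\le\phi(z+\tau V_a)+\phi(z-\tau V_a)-2\phi(z)+2\delta h.$$
The sum of the right-hand sides, divided by $\tau h$, bounds $\|x-x'\|_{y_0}$. So it also bounds the measure of the set of $\rho\in(1/8,1/4)$ with $z\in S_{\delta h}(\Sigma_\rho)$.

Each function $t\mapsto\phi(z+tV_a)$ is convex and $h/4$-Lipschitz. Its second difference with step $\tau$ therefore has integral at most $\tau^2h$. Integration over $z\in z_0+2\Pi$ gives
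$$\int_{1/8}^{1/4}|S_{\delta h}(\Sigma_\rho)|\,d\rho\le C\tau|K|,$$
which proves (11). Fix such a $\rho$ and put $U'\doteq U_h(y_0,\rho)$.

*Step 3. Boxes of jets.* Put $r\doteq\sqrt{\delta h}$. By John's theorem there is a centred ellipsoid $W$ with $W\subset\delta K+rB\subset\sqrt m\,W$. Let $|\cdot|_W$ be its norm and $W_1,\dots,W_m$ its semi-axes. By (3), $W\subset3K_{\delta h}(x)$ for all $x\in\overline U$. Also
$$|\langle V,y-y'\rangle|\le r^2+r|y-y'|\quad\forall V\in W,\ y,y'\in\overline U.\tag{12}$$
For arbitrary jets over $\overline U$ define
$$\chi(j,j')\doteq\big(r^{-2}|y-y'|^2+|w-w'|_W^2+r^{-4}(\ell_j(y')-t')^2\big)^{1/2}.$$

Apply Lemma 3.3 with $\delta h$ in place of $h$. It splits $\Gamma^Q_{\overline U}$ into at most $C|K|/|W|$ classes. By (11), it splits $\Gamma^Q_{\Sigma_\rho}$ into at most $C\sqrt\delta\,|K|/|W|$ classes. Within each class $\chi\le\lambda_0$.

We need two properties of $\chi$.

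(a) If $\chi(j,j')\le\lambda_0+3$ and $\chi(j,j'')\le\lambda_0+3$, then $\chi(j',j'')\le\lambda_1$. This follows from (12) and the identity
$$\ell_{j'}(y'')-t''=(\ell_j(y'')-t'')-(\ell_j(y')-t')+\langle w'-w,y''-y'\rangle.$$

(b) For every $j'$ over $\overline U$ we have $\mu\{y\in E'\mid\chi(\gamma(y),j')\le\lambda_1\}\le C|W|$. Indeed, cover $w'+\lambda_1W$ by $C|W|/r^m$ balls of radius $r$ with centres $w_i$. By (2), each jet in question lies within $Cr$ of some $(y',w_i,t')$, and (7) applies.

*Step 4. Choice of a box.* Let $\ell_0$ be the affine function tangent to $F$ at $y_0$. Take $u_\nu,\sigma,\Theta$ from Lemma 4.1. Every limit of jets of $u_\nu$ over $\overline U$ has the form
$$j^s=\big(y,\ w+s(z-z_0),\ t+s(F-\ell_0)(y)\big),\qquad j=(y,w,t)\in\Gamma^Q,\quad z\in\partial F(y).$$
Here $z-z_0\in2K$. For $y'\in\overline U$, (4) gives
$$|\ell_{j^s}(y')-\ell_j(y')|=s|\Delta(y',z_0)-\Delta(y',z)|\le3sh.$$
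Thus, if $s$ is small enough, then for all $j'$ over $\overline U$
$$|\chi(j^s,j')-\chi(j,j')|\le Cs/\delta\le1.\tag{13}$$

Put $\eta\doteq|\sigma|+r^{-1}\sum_a|\Theta W_a|$. Let $\eta_1$ and $\eta_2$ be its parts over $U\cap E$ and $U\setminus E$. By (9), (10) and $\Lambda_y\le I$,
$$\int_U\langle\Lambda_yW_a,W_a\rangle\,d\mu\le Cr^2|K|.$$
Lemma 4.1, (8), (9) and the Cauchy–Schwarz inequality now show that the measure $\eta'\doteq s^{-k}\eta_1+\theta^{-1/2}\eta_2$ has total mass at most $C|K|$.

There is $y^*\in E'$ such that $j^*\doteq\gamma(y^*)$ has the following three properties:

(i) $\mu\{y\in E'\mid\chi(\gamma(y),j^*)\le\lambda_0\}\ge c|W|$;

(ii) $\chi(j,j^*)>\lambda_0+3$ for all $j\in\Gamma^Q_{\Sigma_\rho}$;

(iii) $\eta'\{j\mid\chi(j,j^*)\le\lambda_0+3\}\le C|W|$.

To see this, we check that each property fails on at most a quarter of $\mu(E')$. For (i), discard the classes that carry less than $c|W|$ of the measure of $E'$, with $c$ small, and use (9). For (ii), properties (a) and (b) show that each class over $\Sigma_\rho$ excludes measure at most $C|W|$. The total is $C\sqrt\delta\,|K|$, and we fix $\delta$ so that this is at most $\mu(E')/4$. For (iii), use (a) with $j''=j$, then (b) and Fubini's theorem. They show that the $\mu$-integral of the left-hand side over $y^*\in E'$ is at most $C|W||K|$, and Chebyshev's inequality applies.

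*Step 5. The degree.* Put $\chi_\nu(y)\doteq\chi(j^1u_\nu(y),j^*)$ and $\mathcal I\doteq(\lambda_0+1,\lambda_0+2)$. By (ii), (13) and compactness, $\chi_\nu>\lambda_0+2$ on a fixed neighbourhood of $\partial U'$ for large $\nu$. For almost every $(w,\lambda)\in\mathbb R^m\times\mathcal I$ define the integer
$$n_\nu(w,\lambda)\doteq\sum_{y\in U':\ \nabla u_\nu(y)=w,\ \chi_\nu(y)<\lambda}\operatorname{sign}\det D^2u_\nu(y).$$
It vanishes unless $w\in w^*+(\lambda_0+2)W$.

Let $\zeta\in C_c^\infty(\mathbb R^m\times\mathcal I)$ and $Z(w,\lambda)\doteq\int_\lambda^\infty\zeta(w,\lambda')\,d\lambda'$. The area formula gives
$$\iint n_\nu\zeta\,dw\,d\lambda=\int_{U'}Z(\nabla u_\nu,\chi_\nu)\det D^2u_\nu\,dy.\tag{14}$$
The function $Z(\nabla u_\nu,\chi_\nu)$ is smooth and compactly supported in $U'$. The field $(\operatorname{cof}D^2u_\nu)V$ is divergence free. Integrating by parts, we obtain for the derivative in $w$ along $V$
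$$\iint n_\nu\,\partial_V\zeta\,dw\,d\lambda=\int_{U'}\zeta(\nabla u_\nu,\chi_\nu)\,\langle\nabla\chi_\nu,(\operatorname{cof}D^2u_\nu)V\rangle\,dy.\tag{15}$$

The gradient of $y\mapsto u_\nu(y)+\langle\nabla u_\nu(y),y^*-y\rangle$ is $D^2u_\nu(y)(y^*-y)$. Hence, where $\chi_\nu\in\mathcal I$,
$$\nabla\chi_\nu=r^{-1}\alpha+(D^2u_\nu)\beta.$$
Here $\alpha,\beta$ are continuous functions of the jet, independent of $\nu$. They satisfy $|\alpha|\le1$ and, by (12), $|\langle\beta,V\rangle|\le C$ for $V\in W$. The scalar product in (15) therefore equals
$$r^{-1}\langle\alpha,(\operatorname{cof}D^2u_\nu)V\rangle+\langle\beta,V\rangle\det D^2u_\nu.$$

By (6), (15), and (14) applied to $\zeta$ and $\partial_\lambda\zeta$, the sequence $n_\nu$ is bounded in $BV$. A subsequence converges in $L^1$ to an integer-valued function $n$. We may pass to the limit in (14) and (15), because the integrands vanish near $\partial U'$. From (15) and (iii) we get
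$$\sum_a|\partial_{W_a}n|(\mathbb R^m\times\mathcal I)\le C(s^k+\sqrt\theta)|W|.$$
From (14), (8), (13), (i) and (iii) we get, for almost every $\lambda\in\mathcal I$,
$$\epsilon\int n(w,\lambda)\,dw=\epsilon\,\sigma\{j\mid y\in U',\ \chi(j,j^*)<\lambda\}\ge(cs^k-C\sqrt\theta)|W|.$$

Choose $\theta$ so small that the last bracket is at least $cs^k/2$. Take a suitable slice $\lambda=\mathrm{const}$ and map $W$ linearly onto $B$. We obtain a compactly supported integer-valued function $\tilde n$ on $\mathbb R^m$ with
$$\int|\tilde n|\ge cs^k,\qquad|D\tilde n|(\mathbb R^m)\le Cs^k.$$
If $m=1$, this is impossible for small $s$, since the variation is at least 2. If $m\ge2$, the Sobolev inequality gives
$$cs^k\le\int|\tilde n|\le\int|\tilde n|^{m/(m-1)}\le Cs^{km/(m-1)}.$$
Since $k\ge1$, this is also impossible for small $s$. □

**Theorem 4.4.** *For any convex functions $g_1,g_2:\mathbb R^m\to\mathbb R$, the set $\Gamma(g_1,g_2)$ is $m$-rectifiable in the Heisenberg metric.*

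**Proof.** Lemmas 4.2 and 4.3 prove this for the part over $\Omega$, for every pair of convex functions. We reduce the remaining part to this case.

Let $\dim N_F(y)=k\ge1$. Split the coordinates as $(y',y'')$, with $y''\in\mathbb R^k$, so that $N_F(y)$ projects isomorphically onto the second factor. Let $G$ be any of the functions $F$, $G^1\doteq F+g_1$, $G^2\doteq F+g_2$. Then $N_G(y)=N_F(y)$, so the projection of $\partial G(y)$ to $\mathbb R^k$ has nonempty interior. Define the finite convex functions
$$G_\lambda(x')\doteq\min_{x''}\,(G(x',x'')-\langle\lambda,x''\rangle).$$
If $\lambda$ belongs to this projection, then
$$G_\lambda(y')=G(y)-\langle\lambda,y''\rangle,\qquad\partial G_\lambda(y')=\{z'\mid(z',\lambda)\in\partial G(y)\},$$
and the last set is a single point.

Choose rational $\lambda$ and $\tau>0$ such that $\lambda$ and all $\lambda+\tau e_a$ lie in the projection of $\partial F(y)$. Choose rational $\lambda^i$ in the projection of $\partial G^i(y)$. Put
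$$\vartheta_a\doteq(F_\lambda-F_{\lambda+\tau e_a})/\tau,\qquad v\doteq G^1_{\lambda^1}-G^2_{\lambda^2},\qquad\bar\lambda\doteq\lambda^1-\lambda^2.$$
Then $\vartheta(y')=y''$, and the vectors $(-\nabla\vartheta_a(y'),e_a)$ form a basis of $N_F(y)$. Every $w\in\partial g_1(y)-\partial g_2(y)$ lies in $(\nabla v(y'),\bar\lambda)+N_F(y)$. It follows that the partial Legendre map sends $(y,w,g(y))$ to $j^1\tilde g(y',w'')$, where
$$\tilde g(x',b)\doteq v(x')-\langle b-\bar\lambda,\vartheta(x')\rangle.$$

There are only countably many such functions $\tilde g$. If $\varphi$ is convex and $\varphi,b_a\ge-N$, then
$$2(b_a+N)(\varphi+N)=(b_a+\varphi+2N)_+^2-(b_a+N)_+^2-(\varphi+N)_+^2.$$
Hence on each ball $\tilde g$ has a fixed representation as a difference of convex functions which are differentiable wherever the partial conjugates used above are. In particular, they are differentiable at $(y',w'')$. Since the partial Legendre map is an isometry, the theorem follows. □

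## 5. Convex functions in general position

The first lemma is a metric version of Sard's theorem for $C^{1,1}$ maps (cf. Bates [2]).

**Lemma 5.1.** *Let $X$ be a $(k+1)$-rectifiable metric space. Let $\Phi,\lambda:X\to\mathbb R^k$ be Lipschitz maps with $|\lambda|\ge1$ and*
$$|\langle\lambda(p),\Phi(p')-\Phi(p)\rangle|\le L\,d(p,p')^2\quad\forall p,p'\in X.\tag{16}$$
*Then $|\Phi(X)|=0$.*

**Proof.** By (16), the image of a set of diameter $r$ has measure at most $Cr^{k+1}$. So $\mathcal H^{k+1}$-null sets have null images, and we may assume that $X$ is a compact subset of $\mathbb R^{k+1}$. Extend $\Phi$ to a Lipschitz map on $\mathbb R^{k+1}$. Let $p$ be a density point of $X$ at which $\Phi$ is differentiable. By Vitali's covering theorem, it suffices to show that $|\Phi(X\cap(p+rB))|=o(r^{k+1})$.

Fix an integer $N$. Let $p_0,p_N\in X\cap(p+rB)$ be such that $\Phi(p_N)-\Phi(p_0)$ is parallel to $\lambda(p)$. By (16) this difference is $O(r^2)$, so $D\Phi(p)(p_N-p_0)=o(r)$. Choose $p_i\in X$ within $o(r)$ of the points dividing $[p_0,p_N]$ into $N$ equal parts. Write $\Phi_i,\lambda_i$ for the values at $p_i$. Then $\Phi_i-\Phi_0=o(r)$, and
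$$\langle\lambda_N,\Phi_N-\Phi_0\rangle=\sum_{i=1}^N\big(\langle\lambda_i,\Phi_i-\Phi_{i-1}\rangle+\langle\lambda_i-\lambda_{i-1},\Phi_{i-1}-\Phi_0\rangle\big).$$
The right-hand side has modulus at most $Cr^2/N+o(r^2)$, uniformly in $p_0,p_N$. Since $N$ is arbitrary, every line parallel to $\lambda(p)$ meets the image in a set of diameter $o(r^2)$. Fubini's theorem completes the proof. □

**Lemma 5.2.** *Let $\Gamma_1,\Gamma_2\subset J^m$ be sets as in Theorem 4.4. Then $\Gamma_1\times\mathbb R^l$ is $(m+l)$-rectifiable and $\Gamma_1\times\Gamma_2\times\mathbb R^l$ is $(2m+l)$-rectifiable.*

**Proof.** Products of Lipschitz images are Lipschitz images. Suppose that a set is covered by $O(r^{-q})$ balls of radius $r$ for all small $r$. Then its product with an $\mathcal H^m$-null set is $\mathcal H^{m+q}$-null. Now apply Theorem 4.4 and Corollary 3.4. □

**Theorem 5.3.** *Let $g=g_1-g_2$ be a difference of convex functions on $\mathbb R^m$, $m\ge2$. Let $\psi\in C^2(\mathbb R^m\times\mathbb R^l)$ satisfy $\operatorname{rank}\partial^2\psi/\partial y\,\partial a\ge m-2$ everywhere. Then for almost every $a$ the set of critical values*
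$$\{g(y)-\psi(y,a)\mid\nabla_y\psi(y,a)\in\partial g_1(y)-\partial g_2(y)\}$$
*has measure zero.*

**Proof.** Locally we can select $l-m+2$ coordinates $\hat a$ of $a$ such that $(y,a)\mapsto(y,\nabla_y\psi,\hat a)$ is bi-Lipschitz. At critical points the pair $\Phi\doteq(a,g(y)-\psi(y,a))$ is then a Lipschitz function on a subset of $\Gamma\times\mathbb R^{l-m+2}$. By (2) and Taylor's formula, (16) holds with $\lambda=(\nabla_a\psi,1)$. Apply Lemmas 5.1 and 5.2 with $k=l+1$, and then Fubini's theorem. □

Let $H$ be a closed subgroup of $GL(n,\mathbb R)$. Let $G_H$ be the group of maps $Tx=Ax+b$ with $A\in H$ and $b\in\mathbb R^n$, equipped with Haar measure. Denote by $\kappa(H)$ the largest codimension of an orbit $\{[A^\top\xi]\mid A\in H\}$ in the projective space $\mathbb P^{n-1}$.

**Theorem 5.4.** *The following conditions are equivalent.*

(i) $\kappa(H)\le2$.

(ii) *For all convex $f_1,f_2:\mathbb R^n\to\mathbb R$ and almost every $T\in G_H$, the functions $f_1$ and $f_2\circ T$ are in general position.*

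(iii) *For all convex $f_1,f_2:\mathbb R^n\to\mathbb R$ and almost every $T\in G_H$, the Clarke and Michel–Penot subdifferentials of $f_1-f_2\circ T$ coincide at every point.*

*Under these conditions, for almost every $T$, for all $x\in\mathbb R^n$ and all $M\in\{C,MP,AL\}$,*
$$\partial_M^+(f_1-f_2\circ T)(x)=\partial f_1(x)-A^\top\partial f_2(Tx).\tag{17}$$

**Proof.** By Lemma 2.3, (ii) implies (17) and (iii). Example 6.2 below shows that (iii) implies (i). Assume (i). If $n=1$, the sets of kinks are countable and (ii) is clear. Let $n\ge2$.

Adding $|x|^2$ to a convex function $f$ does not change $N_f$, so we may assume that our functions grow superlinearly. Let $0\ne\xi\in N_f(x)$. After permuting the coordinates and scaling $\xi$, write $x=(y,t)$ and $\xi=(-w,1)$. The set $\partial f(x)$ contains a segment parallel to $\xi$ whose ends have rational last coordinates $\alpha<\beta$. Put $f^\alpha(y)\doteq\min_\tau(f(y,\tau)-\alpha\tau)$, and define $f^\beta$ likewise. Then
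$$(y,w,t)\in\Gamma\big(f^\alpha/(\beta-\alpha),\ f^\beta/(\beta-\alpha)\big)\subset J^{n-1}.$$
Thus countably many sets of jets describe all pairs $(x,\xi)$ up to scaling of $\xi$. On a bounded part of each such set, (2) gives
$$|x'-x|+|\xi'-\xi|\le Cd(j,j'),\qquad|\langle\xi,x'-x\rangle|\le Cd(j,j')^2.\tag{18}$$

Fix such sets $\Gamma_1$ for $f_1$ and $\Gamma_2$ for $f_2$. We must show that the maps $T$ for which
$$x_2=Ax_1+b,\qquad A^\top\xi_2\parallel\xi_1\tag{19}$$
for some $j_i\in\Gamma_i$ form a null set. It suffices to work near one solution of (19). Let $a$ denote local coordinates on $H$, and put $k\doteq\dim H+n$.

The second relation in (19) defines $w_1$ as a smooth function of $(a,w_2)$. By (i), its rank in $a$ is at least $e\doteq\max\{n-3,0\}$. So we can select $\dim H-e$ coordinates $\hat a$ such that $(a,w_2)\mapsto(w_1,w_2,\hat a)$ is locally bi-Lipschitz. On the solutions of (19), $\Phi\doteq(a,b)$ is therefore a Lipschitz function of $(j_1,j_2,\hat a)$. These triples form a $(k+1)$-rectifiable set by Lemma 5.2, because
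$$2(n-1)+\dim H-e\le k+1.$$

For two solutions at distance $d$ we have
$$x_2'-x_2=A(x_1'-x_1)+(A'-A)x_1+b'-b+O(d^2).$$
Multiply by $\xi_2$ and use (18) and (19). This gives
$$\langle\xi_2,(A'-A)x_1+b'-b\rangle=O(d^2).$$
Hence (16) holds with $\lambda\doteq(\nabla_a\langle\xi_2,A(a)x_1\rangle,\ \xi_2)$. Lemma 5.1 now proves (ii). □

**Corollary 5.5.** *Let $\kappa(H)\le2$ and let $f_1,\dots,f_l$ be convex functions on $\mathbb R^n$. For almost every $(T_1,\dots,T_l)\in G_H^l$, the functions $h_i\doteq f_i\circ T_i$ satisfy*
$$\partial_M^+\Psi(h_1,\dots,h_l)(x)=\sum_i\partial_i\Psi(h_1(x),\dots,h_l(x))\,\partial h_i(x)$$
*for all $\Psi\in C^1(\mathbb R^l)$, all $x$ and all $M\in\{C,MP,AL\}$.*

**Proof.** Apply Theorem 5.4 successively to $h_1+\dots+h_{i-1}$ and $f_i$. The exceptional sets are of type $F_\sigma$, so Fubini's theorem applies. For almost every tuple, the spaces $N_{h_i}(x)$ are thus independent at every $x$.

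Fix $x$ and put $c_i\doteq\partial_i\Psi(h_1(x),\dots,h_l(x))$. The composition differs from $\sum_ic_ih_i$ by a function with zero strict derivative at $x$, so the two have the same epiderivatives there. Group the terms by the sign of $c_i$ and use Lemma 2.3. □

## 6. Examples

**Example 6.1.** For $H=SO(n)$ we have $\kappa=0$, so (17) holds for almost every rigid motion in every finite dimension. For the trivial group and for the group of diagonal matrices, $\kappa=n-1$. Thus translations, even combined with scalings of the coordinates, suffice exactly when $n\le3$.

The group of all matrices fixing $q<n$ given independent vectors has $\kappa=q$. So the critical value $\kappa=2$ occurs in every dimension $n\ge3$. It also occurs for the rotation group $SO(2)\times SO(2)$ in $\mathbb R^4$.

The next two examples use the same observation. Let $g$ be a function with Lipschitz gradient on a Hilbert space. For $x=(y,t)$ put
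$$f_1(x)\doteq|t-g(y)|+L|x|^2,\qquad f_2(x)\doteq|t|.\tag{20}$$
Both functions are convex if $L$ is large. Suppose that $f_2(Tx)=\beta|t-\ell(y)|$, where $\beta>0$ and $\ell$ is affine. Suppose also that $\ell$ is tangent to $g$ at $y_0$ but does not coincide with $g$ on any neighbourhood of $y_0$.

By (1), the Michel–Penot epiderivative of $|t-g|-\beta|t-\ell|$ at $(y_0,g(y_0))$ equals $|1-\beta|$ in both directions $(0,\pm1)$. Between the graphs of $g$ and $\ell$, the derivative in $t$ has modulus $1+\beta$. Hence the Clarke and Michel–Penot subdifferentials of $f_1-f_2\circ T$ differ at this point.

**Example 6.2.** Let $\kappa(H)\ge3$. We construct convex functions for which coincidence fails for every $T$ in a neighbourhood of the identity in $G_H$.

Rotate the coordinates so that the orbit of $[e_n]$ has codimension at least 3. For $T$ near the identity,
$$f_2(Tx)=\beta|t-\langle v,y\rangle-c|$$
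with $v$ and $c$ small. By the constant rank theorem, after a rotation in $y$ the vectors $v$ lie on a graph $v=(v',\vartheta(v'))$. Here $\vartheta:\mathbb R^{n-4}\to\mathbb R^3$ is smooth with compact support. Put
$$\Psi(y)\doteq\max_{v'}\big(\langle v',y'\rangle+\langle\vartheta(v'),y''\rangle-\tfrac12|v'|^2\big).$$
For small $\varepsilon$ and $|y''|<2\varepsilon$, the maximized function is strongly concave, so $\Psi$ is smooth there.

Whitney's example [16], after scaling and cutting off, gives $\omega\in C^2(\mathbb R^3)$ supported in $\varepsilon B$ whose critical values include $[1,3]$. Let $g$ be a compactly supported $C^2$ function equal to $\Psi(y)+\omega(y'')-2$ near $\{|y'|\le1,\ |y''|\le\varepsilon\}$. On the plane $y'=v'-D\vartheta(v')^\top y''$, near that set,
$$g(y)-\langle v,y\rangle=\omega(y'')-2-\tfrac12|v'|^2,\qquad\nabla g(y)-v=(0,\nabla\omega(y'')).$$
The set $\{\nabla\omega=0,\ \omega=c+2+\frac12|v'|^2\}$ is compact and nonempty. Take for $y''$ one of its boundary points. The function $\omega$ is not constant near this point, so the observation above applies to the functions (20).

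**Example 6.3.** In the space $\ell_2\times\mathbb R$ there are convex functions for which coincidence fails for every $Tx=Ax+b$ with $\|A-I\|<1$. The construction adapts an idea of Kupka [9].

Let $\varphi_\pm\in C^2(\mathbb R)$ equal $\tau^2/2$ outside $(1,3)$ and have a nondegenerate critical point at $\tau=2$ with value $\pm1$. Let every nonzero rational occur infinitely often in a sequence $(q_i)$. Put
$$g(y)\doteq\sum_i|q_i|\,\varphi_{\operatorname{sign}q_i}\big(y_i/\sqrt{|q_i|}\big).$$
This function has Lipschitz gradient and is not affine on any ball. By the observation above, it suffices to show that every continuous affine function $\langle v,\cdot\rangle+c$ is tangent to $g$ somewhere.

The equation $\varphi_\pm'(\tau)=\xi$ always has a solution with $|\tau|\le3|\xi|$. Hence $g-\langle v,\cdot\rangle$ has a critical point $y\in\ell_2$. Suppose that its critical value is $c-\varepsilon$ with $\varepsilon\ne0$. Choose a rational $q$ close to $\varepsilon$ and a large index $i$ with $q_i=q$. Since $v_i$ and $y_i$ are small, we can replace $y_i$ by a solution of the same coordinate equation close to $2\sqrt{|q|}$. The new critical point lies within $3\sqrt{|\varepsilon|}$ of the old one, and its value differs from $c$ by less than $|\varepsilon|/2$. Iteration converges to a critical point with value $c$.
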